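# Exact Convergence Rates of a Non-Monotone Adjustable Trust Region Algorithm for Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian and Hua proved that the gradients generated by a non-monotone trust region algorithm with adjustable radius tend to zero. We determine the worst-case speed of this convergence when the objective is convex, bounded below and has a Lipschitz gradient, the sub-problems are solved exactly, and the model matrices are uniformly bounded and uniformly positive definite. The speed is governed by an exponent $\theta\in(0,1]$ that depends on the parameters of the algorithm and on a bound $\kappa$ for the condition numbers of the matrices. The gradient at the $k$-th iterate is $O(k^{-\theta/2})$. It is $O(k^{-\theta})$ if a minimizer exists, and $O(k^{-(1+\theta)/2})$ if the initial level set is bounded. The constants do not depend on the dimension. For every $\kappa>1$ we have $\theta<1$, and each bound is attained up to a constant factor, for suitable admissible matrices, in dimension $O(\log^2 k)$.

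**Keywords:** unconstrained optimization; trust region; non-monotone strategy; adjustable radius; last-iterate convergence; worst-case complexity.

## INTRODUCTION

We study the unconstrained problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $f^*=\inf f$. A trust region method [1] obtains a trial step at $x_k$ from the sub-problem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k, \tag{2}$$

with a symmetric matrix $B_k$ and the Euclidean norm. We write $\mathrm{Pred}_k(d)=m_k(0)-m_k(d)$.

Zhang, Zhang and Liao [2] computed the radius from the current gradient and matrix. Shi and Guo [3] took it from the minimizer of the model along a descent direction $q_k$.

A second line of work lets the objective increase at some iterations. Grippo, Lampariello and Lucidi [4] compared the trial value with a maximum of earlier values, and Zhang and Hager [5] used an average. The average of Gu and Mo [6] is

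$$D_0=f_0,\qquad D_{k+1}=\eta_{k+1}D_k+(1-\eta_{k+1})f_{k+1}, \tag{3}$$

and a trial step $d$ is judged by the ratio

$$r_k=\frac{D_k-f(x_k+d)}{\mathrm{Pred}_k(d)}. \tag{4}$$

Lian and Hua [7] combined this ratio with the Shi–Guo radius. Their main theorem states that $\|g_k\|\to0$ if $f$ is bounded below, its gradient is uniformly continuous, the matrices are bounded, and $q_k$ satisfies an angle condition. It gives no rate.

For nonconvex functions, trust region complexity theory bounds the time needed to meet a small gradient once; see [8–10]. No uniform rate for $\|g_k\|$ itself is possible in that setting (Remark 1). For convex functions, bounds $f_k-f^*=O(1/k)$ are known for trust region, non-monotone line search and variable metric methods [11–13]. Their constants involve the size of a level set, and for the current gradient they yield $\|g_k\|=O(k^{-1/2})$.

For gradient descent, tight rates are known in terms of the initial gap or the initial distance to a minimizer alone [14–16]. The usual way to control that distance under a variable metric is to restrict the change from one matrix to the next [17]. Recent bounds for BFGS with a line search [18] concern that particular update.

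We find the exact dimension-independent rates for the algorithm of [7], with no relation assumed between successive matrices. We assume that $f$ is convex, bounded below and has a Lipschitz gradient, and that the matrices are uniformly bounded and uniformly positive definite. With $\theta$ defined in (8), the rates are as follows.

| Available information | Quantity | Worst-case order |
|---|---|---|
| initial gap $f_0-f^*$ | current gradient norm | $(f_0-f^*)^{1/2}k^{-\theta/2}$ |
| initial distance $R$ to the minimizers | current gradient norm | $Rk^{-\theta}$ |
| initial distance $R$ | smallest gradient norm so far | $Rk^{-(1+\theta)/2}$ |
| initial distance $R$ | $f_k-f^*$ | $R^2k^{-\theta}$ |
| diameter $\bar R$ of the initial level set | current gradient norm | $\bar Rk^{-(1+\theta)/2}$ |

For the quasi-Newton direction $q_k=-B_k^{-1}g_k$, the exponent is

$$\theta=\frac{\mu(1-\eta)\sqrt\kappa}{\mu(1-\eta)\sqrt\kappa+(\sqrt\kappa-1)^2},$$

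where $\mu$ is the acceptance threshold, $\eta$ bounds the weights, and $\kappa$ bounds the condition numbers. The first four bounds need no bounded level set. The fifth improves the order $k^{-1/2}$ under the customary level set assumption. The lower bounds show that the $R^2/k$ guarantee of gradient descent is lost as soon as $\kappa>1$. We know of no earlier determination of these exponents.

Several tools come from other work. Potentials anchored at the final iterate appear in [19], following [15]. The Moreau envelope is used as a potential in [20], and splitting a run into two halves is an argument of [16]. Our examples use the interpolation inequalities of [21] and gradient flows with a power-law spectrum, a familiar source of lower bounds [22].

The next section states the algorithm and defines $\theta$. The third section proves the upper and lower bounds, and the last one discusses their scope.

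## ADJUSTABLE TRUST REGION ALGORITHM

Fix $\mu,\rho\in(0,1)$, $\tau\in(0,1]$ and $\eta\in[0,1)$. At iteration $k$ we take a positive definite matrix $B_k$ and a vector $q_k\ne0$ with

$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|. \tag{5}$$

The trial radii are

$$\Delta_k=\rho^p\,\frac{-g_k^Tq_k}{q_k^TB_kq_k}\,\|q_k\|,\qquad p=0,1,2,\dots \tag{6}$$

**Algorithm 1: non-monotone adjustable trust region algorithm**

Given $x_0$, set $D_0=f_0$. For $k=0,1,2,\dots$:

1. Stop if $g_k=0$. Otherwise choose $B_k$ and $q_k$.
2. For $p=0,1,2,\dots$, solve (2) exactly with the radius (6), until the solution $d_k$ gives $r_k\ge\mu$.
3. Set $x_{k+1}=x_k+d_k$, choose $\eta_{k+1}\in[0,\eta]$, and compute $D_{k+1}$ from (3).

This is the algorithm of [7], with (6) also used at $k=0$. There the matrices come from the BFGS formula, but the convergence proof makes no use of the formula. We leave their origin open.

Let $\kappa\ge1$. Consider triples $(g,B,q)$ in dimension three with $\|g\|=\|q\|=1$, $I\preceq B\preceq\kappa I$ and $-g^Tq\ge\tau$. For each triple let $d$ be the first trial step ($p=0$), and put

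$$\chi=\chi(\tau,\kappa)=\max_{(g,B,q)}\frac{\|g\|\|d\|+g^Td}{2\,\mathrm{Pred}(d)}. \tag{7}$$

The maximum exists because the triples form a compact set, $d$ depends continuously on the triple, and $\mathrm{Pred}(d)>0$. It measures how far a step can turn away from $-g$ per unit of predicted reduction. We define

$$\gamma=\frac{\chi}{\mu(1-\eta)},\qquad \theta=\frac1{1+2\gamma}. \tag{8}$$

## CONVERGENCE ANALYSIS

We use the following assumptions.

**(H1)** The function $f$ is convex and bounded below, and $\nabla f$ is $L$-Lipschitz on $R^n$.

**(H2)** There are $0<M_0\le M$ with $M_0I\preceq B_k\preceq MI$ for all $k$, and each $B_k$ has condition number at most $\kappa$.

One may always take $\kappa=M/M_0$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $L,M_0,M,\kappa,\tau,\mu,\rho,\eta$ and may change from line to line. Statements about a run refer to the indices that it reaches.

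**Remark 1:** Without convexity there is no uniform rate. Take $f(x)=\cos x$, $B_k=1$ and $q_k=-g_k$. The first trial step is always accepted, so $x_{k+1}=x_k+\sin x_k$. This map is a homeomorphism of $[0,\pi]$. Hence for every $N$ some $x_0\in(0,\pi)$ gives $x_N=\pi/2$ and $|g_N|=1$.

**Lemma 1:** Under (H2), every trial step $d$, with radius $\Delta$, satisfies

$$\tfrac\tau2\|g_k\|\Delta\le\mathrm{Pred}_k(d)<-g_k^Td,\qquad \|g_k\|\|d\|+g_k^Td\le2\chi\,\mathrm{Pred}_k(d). \tag{9}$$

Moreover, $\chi>0$ if and only if $\kappa>1$, and

$$\chi\le\min\Big\{\frac{(\sqrt\kappa-1)^2}{2\sqrt\kappa},\ \frac1\tau-\frac12\Big\}. \tag{10}$$

If $\tau\le c_\kappa:=2\sqrt\kappa/(1+\kappa)$, then $\chi=(\sqrt\kappa-1)^2/(2\sqrt\kappa)$, and the maximum in (7) is attained with $q$ parallel to $-B^{-1}g$.

*Proof.* We drop the index $k$. As in [3], comparison with the feasible step $\Delta q/\|q\|$, together with (5) and (6), gives $\mathrm{Pred}(d)\ge\tau\|g\|\Delta/2$. Positive definiteness gives $\mathrm{Pred}(d)<-g^Td$.

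The solution of (2) is $d=-(B+\nu I)^{-1}g$, where $\nu\ge0$ and $\nu(\Delta-\|d\|)=0$. Thus $2\,\mathrm{Pred}(d)=-g^Td+\nu\|d\|^2$. If $c(\nu)$ is the cosine of the angle between $d$ and $-g$, the quotient in (7) equals

$$\frac{1-c(\nu)}{c(\nu)+\nu\|d\|/\|g\|}. \tag{11}$$

With $S_i=g^T(B+\nu I)^{-i}g$, the Cauchy–Schwarz inequality gives $(\log c)'=S_3/S_2-S_2/S_1\ge0$, a monotonicity due to Marquardt [23]. Diagonalizing $B$ shows that $\nu\|d\|$ is also nondecreasing in $\nu$. Shrinking the radius cannot decrease $\nu$, so (11) is largest at the first trial step.

For that step, restrict the model to a three-dimensional subspace containing $g$, $q$ and $d$. If $n<3$, extend $B$ by a block $\lambda_{\min}(B)I$ instead. The radius and step are unchanged, and the condition number does not increase. The quotient is invariant under positive scalings of $g$, $B$ and $q$, so it is at most $\chi$. This proves (9).

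The Kantorovich inequality gives $c(\nu)\ge c_\kappa$. Hence (11) is at most $1/c_\kappa-1$, which is the first bound in (10). The second follows from the first two inequalities in (9). For $\tau\le c_\kappa$, the first bound is attained, after normalization, by $B=\mathrm{diag}(1,\kappa,1)$, $q=(\sqrt\kappa,1,0)^T$ and $g=-Bq$.

Finally, (11) vanishes exactly when $g$ is an eigenvector of $B$. Since $q=-g$ is always allowed, $\chi>0$ exactly when $\kappa>1$. ∎

From now on we write

$$\delta_k=D_k-D_{k+1},\qquad E_k=D_k-f^*,\qquad t_k=\frac{\|d_k\|}{\|g_k\|},\qquad \xi_k=g_k+\frac{d_k}{t_k}.$$

Thus $d_k=t_k(\xi_k-g_k)$ is a gradient step with error $\xi_k$.

**Lemma 2:** Under (H1) and (H2), each inner loop ends after at most $C$ trials, $f_k\le D_k$, and

$$t_-\le t_k\le t_+,\qquad t_k\|\xi_k\|^2\le4\gamma\delta_k,\qquad \|g_k\|^2+\|d_k\|^2+(D_k-f_k)\le C\delta_k, \tag{12}$$

where $t_-=\tau\min\{1/M,\rho(1-\mu)/L\}$ and $t_+=1/M_0$.

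*Proof.* Suppose $f_k\le D_k$, as holds for $k=0$. If $\Delta\le(1-\mu)\tau\|g_k\|/L$, then (9) gives

$$f(x_k+d)\le f_k-\mathrm{Pred}_k(d)+\tfrac L2\Delta^2\le D_k-\mu\,\mathrm{Pred}_k(d),$$

and the step is accepted. The first radius lies between $\tau\|g_k\|/M$ and $\|g_k\|/M_0$. So the number of trials is bounded, and the accepted radius is at least $t_-\|g_k\|$. The accepted step either lies on the boundary or equals $-B_k^{-1}g_k$, and in both cases $t_k\ge t_-$. The formula $d_k=-(B_k+\nu I)^{-1}g_k$ gives $t_k\le t_+$.

By (3), $D_{k+1}-f_{k+1}=\eta_{k+1}(D_k-f_{k+1})\ge0$, which continues the induction. Also

$$\delta_k\ge(1-\eta)(D_k-f_{k+1})\ge\mu(1-\eta)\,\mathrm{Pred}_k(d_k).$$

With (9), this gives $\|g_k\|^2+\|d_k\|^2\le C\delta_k$ and

$$t_k\|\xi_k\|^2=2(\|g_k\|\|d_k\|+g_k^Td_k)\le4\gamma\delta_k.$$

Finally, $D_k-f_k\le D_k-f_{k+1}+L\|d_k\|^2/2\le C\delta_k$. ∎

The distance to a minimizer need not decrease along the run. The next lemma uses a potential that allows it to grow at a controlled rate.

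**Lemma 3:** Suppose that (H1) and (H2) hold and that $f$ has a minimizer $x^*$. Then $E_k\le C\|x_0-x^*\|^2(k+1)^{-\theta}$.

*Proof.* Put $R_k=\|x_k-x^*\|$, $T_k=1+\sum_{j<k}t_j$, and

$$\Psi_k=T_k^{\theta-1}R_k^2+\tfrac2\theta T_k^\theta E_k.$$

Convexity and (12) give $g_k^T(x_k-x^*)\ge E_k-C\delta_k$. Since $4\gamma=2(1-\theta)/\theta$, (12) and the arithmetic–geometric mean inequality give

$$2t_k\|\xi_k\|R_k\le(1-\theta)\frac{t_k}{T_{k+1}}R_k^2+\frac2\theta T_{k+1}\delta_k.$$

Expanding $R_{k+1}^2$, we obtain

$$R_{k+1}^2\le\Big(1+(1-\theta)\frac{t_k}{T_{k+1}}\Big)R_k^2+\frac2\theta T_{k+1}\delta_k-2t_kE_k+C\delta_k.$$

Multiply by $T_{k+1}^{\theta-1}\le1$, and use $\delta_k=E_k-E_{k+1}$ together with

$$1+(1-\theta)\frac{t_k}{T_{k+1}}\le\Big(\frac{T_{k+1}}{T_k}\Big)^{1-\theta},\qquad T_{k+1}^\theta\le T_k^\theta+\theta t_kT_k^{\theta-1}.$$

The result is

$$\Psi_{k+1}\le\Psi_k+2t_+E_0\,(T_k^{\theta-1}-T_{k+1}^{\theta-1})+C\delta_k.$$

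The last two terms telescope, so $\Psi_k\le R_0^2+CE_0$. The claim follows from $E_0\le LR_0^2/2$ and $T_k\ge1+kt_-$. ∎

The gradient norms need not decrease either. We control the last one with a potential whose weights depend on the time remaining.

**Lemma 4:** Under (H1) and (H2), for $0\le j\le N$,

$$\|g_N\|^2\le C\,(N-j+1)^{-\theta}E_j. \tag{13}$$

*Proof.* **The potential.** Put $a=1/(1+\gamma)$, so that $a/(2-a)=\theta$. Let $0<K_1\le K_2\le K_3$ be constants to be fixed below. Until they are fixed, $C$ and $O(\cdot)$ do not depend on them. Define, backwards from $N$,

$$\lambda_N=\max\{2,\ K_3/a,\ 2\sqrt{t_+}\},\qquad \lambda_k^2=\lambda_{k+1}^2+t_k\Big(2-a+\frac{K_3}{\lambda_{k+1}}\Big).$$

Put $\gamma_k=\gamma+K_1/\lambda_k$ and $a_k=a-K_2/\lambda_k$. Then $\gamma_k\le\gamma+1$, $0\le a_k\le1$, and

$$t_-\le\lambda_k^2-\lambda_{k+1}^2\le3t_+,\qquad 0\le\lambda_{k+1}^{-1}-\lambda_k^{-1}\le C\lambda_k^{-3}. \tag{14}$$

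Let $z$ minimize $f(y)+\|x_N-y\|^2/(2\lambda_N)$. Since $f(z)\le f_N$, the numbers $Q_k=D_k-f(z)$ are nonnegative for $k\le N$. Define

$$H_k(y)=f(y)-f(z)-\frac{\|y-z\|^2}{2\lambda_k^2}+\frac{\|x_k-y\|^2}{2\lambda_k},\qquad \Phi_k=\gamma_kQ_k+\min_yH_k(y).$$

Each $H_k$ is strongly convex, because $\lambda_k\ge2$.

**One step.** Fix $k<N$ and write $\lambda=\lambda_k$, $t=t_k$. Let $y$ minimize $H_k$, and set

$$u=\frac{x_k-y}{\lambda},\qquad w=\frac{y-z}{\lambda^2},\qquad Z=\delta_k+\|w\|^2.$$

Then $\nabla f(y)=u+w$. Monotonicity of $\nabla f$ gives

$$u^Tg_k\ge\|u\|^2+u^Tw, \tag{15}$$

so $\|u\|\le\|g_k\|+\|w\|$. By (12), the squared norms of $g_k$, $d_k$, $u$ and $\nabla f(y)$ are all $O(Z)$.

Convexity gives $\lambda\nabla f(y)^Tu\le f_k-f(y)\le\lambda g_k^Tu$. Since also $D_k-f_k=O(Z)$, we get

$$f(y)-f(z)=Q_k+O(\lambda Z),\qquad \Phi_k=(1+\gamma_k)Q_k-\tfrac12\lambda^2\|w\|^2+O(\lambda Z). \tag{16}$$

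Convexity also gives $f(y)-f(z)\le\lambda^2(u+w)^Tw$. Combining this with (15), (12) and (16),

$$u^Td_k\le t\,(u^T\xi_k-\|u\|^2)-t\,u^Tw\le\gamma\delta_k+t\|w\|^2-\frac t{\lambda^2}Q_k+\frac{CZ}\lambda. \tag{17}$$

Here we used $u^T\xi_k-\|u\|^2\le\|\xi_k\|^2/4$.

We bound $\min H_{k+1}$ by $H_{k+1}(y)$. By (14) and the definition of $\lambda_k$,

$$\begin{aligned}
H_{k+1}(y)-H_k(y)&=-\frac{\lambda^4\|w\|^2}{2}\Big(\frac1{\lambda_{k+1}^2}-\frac1{\lambda^2}\Big)+\frac{\|\lambda u+d_k\|^2}{2\lambda_{k+1}}-\frac{\lambda\|u\|^2}2\\
&\le-\frac t2\Big(2-a+\frac{K_3}\lambda\Big)\|w\|^2+u^Td_k+\frac{CZ}\lambda.
\end{aligned}$$

Moreover,

$$\gamma_{k+1}Q_{k+1}-\gamma_kQ_k\le CK_1\lambda^{-3}Q_k-(\gamma+K_1/\lambda)\delta_k.$$

Adding these two inequalities and inserting (17) gives

$$\Phi_{k+1}-\Phi_k\le-\frac t{\lambda^2}\Big(1-\frac{CK_1}\lambda\Big)Q_k+\frac t2\Big(a-\frac{K_3}\lambda\Big)\|w\|^2-\frac{K_1}\lambda\delta_k+\frac{CZ}\lambda.$$

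Now add $ta_k\Phi_k/\lambda^2$, using (16) and $a_k(1+\gamma_k)\le1+(K_1-K_2)/\lambda$. For a constant $C_1>0$ independent of $K_1,K_2,K_3$, we obtain

$$\begin{aligned}
\Phi_{k+1}-\Big(1-\frac{ta_k}{\lambda^2}\Big)\Phi_k\le{}&\frac t{\lambda^3}\big((C_1+1)K_1-K_2\big)Q_k+\frac{C_1-K_1}\lambda\,\delta_k\\
&+\frac{C_1-t(K_3-K_2)/2}\lambda\,\|w\|^2.
\end{aligned}$$

Choose $K_1=C_1$, $K_2=(C_1+1)K_1$ and $K_3=K_2+2C_1/t_-$. The right side is then nonpositive, so

$$\Phi_{k+1}\le(1-t_ka_k/\lambda_k^2)\,\Phi_k. \tag{18}$$

**Summation.** The numbers $K_i$ and $\lambda_N$ are now constants, and the factors in (18) lie in $(0,1]$. The recursion for $\lambda_k$ gives

$$\frac{t_ka_k}{\lambda_k^2}=\theta\log\frac{\lambda_k^2}{\lambda_{k+1}^2}+O(\lambda_k^{-3}).$$

The errors have a bounded sum, because $\lambda_k^2\ge4+t_-(N-k)$. Hence the product of the factors over $j\le k<N$ is at most $C(N-j+1)^{-\theta}$.

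Taking $y=x_j$ in $H_j$ shows that $\Phi_j\le(2+\gamma)E_j$. At the other end, $\nabla H_N(z)=0$, so $z$ minimizes $H_N$ and $\Phi_N\ge\|x_N-z\|^2/(2\lambda_N)$. Finally, $\nabla f(z)=(x_N-z)/\lambda_N$ gives $\|g_N\|\le(L+1/\lambda_N)\|x_N-z\|$. Thus $\|g_N\|^2\le C\Phi_N$, and (13) follows. ∎

We now prepare the lower bounds. Let $\kappa>1$, so that $\theta<1$. Fix a maximizing triple $(\bar g,\bar B,\bar q)$ in (7), and rescale $\bar B$ so that its first trial step $\bar d$ has norm one. Put $c=-\bar g^T\bar d$ and $\beta=\mathrm{Pred}(\bar d)/c$. By Lemma 1,

$$0<c<1,\qquad0<\beta<1,\qquad1+2\chi\beta=1/c. \tag{19}$$

In Lemma 5 and Theorem 7, constants depend only on $\tau,\kappa,\mu,\eta$.

**Lemma 5:** There are constants $L_0$ and $C$ with the following property. For each $N\ge1$ there are two families of triples $(x_i,g_i,f_i)$, $i\in\{0,\dots,N,*\}$, in dimension at most $C\log^2(N+1)$. In both, $g_*=0$, $f_*=0$, the other $g_i$ are nonzero, and

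$$f_i-f_j-\langle g_j,x_i-x_j\rangle>\frac{\|g_i-g_j\|^2}{2L_0}\qquad(i\ne j). \tag{20}$$

With $d_k=x_{k+1}-x_k$, $P_k=-\langle g_k,d_k\rangle$ and $P_{-1}=0$, both satisfy, for $0\le k<N$,

$$P_k\ge\tfrac c2(\|g_k\|^2+\|d_k\|^2),\qquad f_k-f_{k+1}\ge\mu\beta(P_k-\eta P_{k-1}). \tag{21}$$

In addition:

- **Family I** has $\|x_0-x_*\|\le C$, $f_N\ge N^{-\theta}/C$, $\|g_N\|\ge N^{-\theta}/C$ and $\min_{0\le k\le N}\|g_k\|\ge N^{-(1+\theta)/2}/C$.
- **Family II** has $f_0\le C$, $\|g_N\|\ge N^{-\theta/2}/C$ and $\max_i\|x_i\|+\sum_k\|g_k\|\le C\sqrt N$.

*Proof.* We build two blocks in a Hilbert space. In the first, the points drift away from a minimizer. In the second, the gradients grow towards the end of the run.

**Step 1: two curves.** For $\iota\in\{1,-1\}$ and $T\ge1$, put

$$\alpha=-\iota\theta,\qquad\sigma=\sqrt{(1+\alpha)/2},\qquad b=\frac{\sigma^2}{1-\sigma^2},\qquad\omega=T^{2-2\sigma^2}.$$

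Define unit vectors in $L^2(0,\infty)$ by

$$U(T)(s)=\Big(\frac{\omega^bs^{b-1}e^{-\omega s}}{\Gamma(b)}\Big)^{1/2},\qquad V(T)(s)=\frac{\omega s}{\sqrt{b(b+1)}}\,U(T)(s).$$

Let $\tilde\omega$ correspond to $\tilde T$. Differentiation in $T$ and the gamma integral give

$$U'=\frac{\sigma^2U-\sigma V}{T},\qquad \langle V(\tilde T),U(T)\rangle=\sigma\sqrt{\frac{\tilde\omega}\omega}\,\Big(\frac{2\sqrt{\omega\tilde\omega}}{\omega+\tilde\omega}\Big)^{b+1}. \tag{22}$$

Applying $T\,d/dT$ repeatedly to $U$ or $V$ produces a polynomial in $\omega s$ times $U$, whose norm does not depend on $T$. So the $i$-th derivatives of $U$ and $V$ are $O(T^{-i})$. At a common value of $T$, the vector $W=2\sigma U-V$ satisfies

$$\|W\|=1,\qquad\langle W,U\rangle=\langle V,U\rangle=\sigma,\qquad\langle W,V\rangle=\alpha. \tag{23}$$

Let $K\ge2$ be a constant to be chosen. For $T\ge K^2$, set

$$G(T)=T^{\sigma^2-1}V(T),\qquad Y(T)=\sigma^{-1}(1+\iota K/T)\,T^{\sigma^2}U(T).$$

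Since $T^{\sigma^2-1}=\omega^{-1/2}$, formula (22) implies

$$0<\langle G(\tilde T),Y(T)\rangle\le\langle G(T),Y(T)\rangle=(1+\iota K/T)\,T^\alpha. \tag{24}$$

**Step 2: the blocks.** Define $h>0$ by the first equation below. The second then follows from (8) and (19).

$$\mu(1-\eta)\beta\,(\theta+h^2)=\theta,\qquad \theta+h^2=c\,(1+h^2). \tag{25}$$

Put $S=K^2+N$. Let $T_k=K^2+k$ if $\iota=1$, and $T_k=S-k$ if $\iota=-1$. Write $G_k=G(T_k)$, $Y_k=Y(T_k)$ and $v_k=\frac12(-1)^khT_k^{\sigma^2-1}$. The block lives in $L^2(0,\infty)\times R$ and consists of

$$x_k=(Y_k+G_k,\ v_k),\qquad g_k=(G_k,\ 2v_k),\qquad f_k=\langle G_k,Y_k\rangle+\tfrac12\|G_k\|^2+v_k^2.$$

Let $L_1=\max\{2,\ 1/(2\mu),\ 1/(2-2\mu)\}$. Expanding the squares and using (24), we find, for any $y\in L^2(0,\infty)$,

$$\begin{aligned}
f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac{\|g_i-g_j\|^2}{2L_1}&\ge\langle G_i-G_j,Y_i\rangle\ge0,\\
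f_k-\frac{\|g_k\|^2}{2L_1}&\ge\langle G_k,Y_k\rangle,\\
f_k+\langle g_k,(y,0)-x_k\rangle+\frac{\|g_k\|^2}{2L_1}&\le\langle G_k,y\rangle.
\end{aligned} \tag{26}$$

Write $T=T_k$. Because $T\ge K^2$, the $O$-constants in the rest of this step do not depend on $K$. By (22) and Taylor's formula, the $L^2$ component of $d_k$ is

$$T^{\sigma^2-1}\Big[\iota W+\frac KT\Big(W-\frac U\sigma\Big)+O(1/T)\Big].$$

By (23), $W$ is orthogonal to $W-U/\sigma$. Including the scalar component, we obtain

$$\begin{aligned}
\|g_k\|^2&=T^{\alpha-1}(1+h^2),\\
\|d_k\|^2&=T^{\alpha-1}\big[1+h^2+O(1/T)\big],\\
P_k&=T^{\alpha-1}\big[\theta+h^2+(1-\alpha)K/T+O(1/T)\big],\\
f_k-f_{k+1}&=T^{\alpha-1}\big[\theta+(1-\alpha)K/T+O(1/T)\big].
\end{aligned}$$

In particular, $P_{k-1}=P_k+O(T^{\alpha-2})$ for $k\ge1$. By (25), the leading terms in both inequalities of (21) cancel. Their left sides minus their right sides are, respectively,

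$$T^{\alpha-2}\big[(1-\alpha)K+O(1)\big]\quad\text{and}\quad T^{\alpha-2}\big[(1-\mu(1-\eta)\beta)(1-\alpha)K+O(1)\big],$$

the second for $k\ge1$. Fix $K$ so large that both brackets are at least one for both values of $\iota$.

**Step 3: assembly.** Scaling a block by $\varepsilon$ means multiplying its vectors by $\varepsilon$ and its values by $\varepsilon^2$. We combine blocks by taking orthogonal sums of the vectors and adding the values. The inequalities in (21) and the first line of (26) are preserved by both operations.

We add a one-dimensional starting block, equal to $(A,A,\mu A^2)$ at $k=0$ and to $(0,0,0)$ at all other indices, including $*$. It satisfies (21), and it satisfies the non-strict form of (20) with $L_1$ in place of $L_0$. In the second inequality of (21) at $k=0$, it has the surplus $\mu(1-\beta)A^2$. The other blocks contribute $O(1)$ there, so a large constant $A$ makes the total surplus at least one.

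*Family I* combines the starting block, the block $\iota=1$, and the block $\iota=-1$ scaled by $\varepsilon=S^{-\theta}/2$. From the values of the last block we subtract its number $\varepsilon^2\langle G_0,Y_0\rangle$, which is at most $S^{-\theta}/4$. The point $x_*$ has component $(\varepsilon Y_0,0)$ in that block and zero elsewhere.

By (24) and the second line of (26),

$$f_k-\|g_k\|^2/(2L_1)\ge\tfrac34S^{-\theta}.$$

By (24) and the third line of (26),

$$f_k+\langle g_k,x_*-x_k\rangle+\|g_k\|^2/(2L_1)\le0.$$

So the non-strict form of (20) holds with $L_1$ for all pairs, including those that involve $*$. Also $\|x_0-x_*\|=O(1)$, because the only component that can be large, $\varepsilon Y_0$, cancels. The block $\iota=1$ gives $\|g_k\|\ge S^{-(1+\theta)/2}$. The block $\iota=-1$ gives $\|g_N\|\ge\varepsilon K^{\theta-1}$.

*Family II* combines the starting block with the block $\iota=-1$ scaled by $\varepsilon=S^{-\theta/2}$. No constant is subtracted, and $x_*=0$. Again (26) gives the non-strict form of (20) with $L_1$. We have $f_0=O(1)$ and $\|g_N\|\ge\varepsilon K^{\theta-1}$. Both $\max_i\|x_i\|$ and $\sum_k\|g_k\|$ are $O(1+\varepsilon S^{(1+\theta)/2})=O(\sqrt S)$.

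In both families, (21) holds with a margin of at least $S^{-3}$. Comparing the norms $\|G_k\|=T_k^{\sigma^2-1}$, in the block $\iota=1$ for Family I and in the scaled block for Family II, gives $\|g_i-g_j\|\ge S^{-2}/C$ for $i\ne j$. Hence (20) holds with $L_0=2L_1$ and a margin of at least $S^{-4}/C$.

**Step 4: reduction of the dimension.** All vectors have norm $O(S)$. In view of the margins, there is a constant $J$ such that all conclusions survive if we keep the values $f_i$ and change each $U(T_k)$ and $V(T_k)$ by at most $S^{-J}$ in norm.

We have $1\le\omega\le S^2$, and $U^2$ and $V^2$ are gamma densities with rate $\omega$. So for a large constant $J'$, their parts outside $[S^{-J'},S^{J'}]$ contribute at most $S^{-J}/2$ to the norms of $U$ and $V$. Cover this interval by $O(\log S)$ dyadic intervals $[s_0,2s_0]$.

On each disc $|s-3s_0/2|\le s_0$, the functions $U(T_k)$ and $V(T_k)$ are holomorphic and bounded by $S^{O(1)}$. By Cauchy's estimate, their Taylor polynomials of degree $\ell$ have error at most $S^{O(1)}2^{-\ell}$ on $[s_0,2s_0]$. A degree $\ell=O(\log S)$ therefore gives the required accuracy. These piecewise polynomials lie in one space of dimension $O(\log^2S)$. Since $N\le S\le CN$, the proof is complete. ∎

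**Theorem 6:** Suppose that (H1) and (H2) hold, and let $\theta$ be given by (8). The iterates of Algorithm 1 satisfy the following bounds, with $C$ independent of $n$ and $k$.

(a) In all cases,

$$\|g_k\|\le C(f_0-f^*)^{1/2}(k+1)^{-\theta/2}.$$

(b) If $f$ attains its minimum and $R$ is the distance from $x_0$ to the set of minimizers, then

$$\|g_k\|\le\frac{CR}{(k+1)^{\theta}},\qquad \min_{i\le k}\|g_i\|\le\frac{CR}{(k+1)^{(1+\theta)/2}},\qquad f_k-f^*\le\frac{CR^2}{(k+1)^{\theta}}.$$

(c) If the level set $\{x:f(x)\le f_0\}$ has finite diameter $\bar R$, then

$$\|g_k\|\le C\bar R\,(k+1)^{-(1+\theta)/2}.$$

*Proof.* If $g_k=0$, then $x_k$ is a minimizer and there is nothing to prove. Part (a) is Lemma 4 with $j=0$. For the other parts put $j=\lfloor k/2\rfloor$.

In (b), the third bound follows from Lemma 3 and $f_k\le D_k$. The first follows by inserting the bound of Lemma 3 for $E_j$ into (13). The second follows from the same bound for $E_j$ and from $\sum_{i=j}^k\|g_i\|^2\le CE_j$, a consequence of (12).

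In (c), the level set contains all iterates and a minimizer, and $\delta_i\le E_0\le L\bar R^2/2$. Convexity and (12) give

$$E_i\le\bar R\|g_i\|+C\delta_i\le C\bar R\sqrt{\delta_i}.$$

Hence $1/E_{i+1}-1/E_i\ge\delta_i/E_i^2\ge1/(C\bar R^2)$ for $i<k$. Thus $E_j\le C\bar R^2/(j+1)$, and (13) completes the proof. ∎

**Theorem 7:** Fix $\kappa>1$, $\tau\in(0,1]$, $\mu,\rho\in(0,1)$ and $\eta\in[0,1)$. There are positive constants $L,M_0,M,C$ with the following property. For every $N\ge1$ and each of the five bounds in Theorem 6, there are a dimension $n\le C\log^2(N+1)$, a function $f\in C^\infty(R^n)$, and a run of Algorithm 1 with $\eta_k\equiv\eta$ and $g_N\ne0$, such that:

- (H1), (H2) and the hypothesis of that bound hold;
- at $k=N$ the reverse inequality holds, with $1/C$ in place of $C$.

*Proof.* Use Family I of Lemma 5 for part (b), and Family II for parts (a) and (c).

**The angles.** By (21), $P_k\ge c\|g_k\|\|d_k\|$. Together with the Cauchy–Schwarz inequality, (21) also gives $c/2\le P_k/\|g_k\|^2\le2/c$. Append a coordinate in which $x_0$, $x_*$ and all $g_i$ vanish. Choose the increments of $x_k$ in this coordinate so that

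$$\|d_k\|=\frac{P_k}{c\|g_k\|}.$$

This changes neither $P_k$ nor (20). The angle between $d_k$ and $-g_k$ now has cosine exactly $c$, and $1/2\le\|d_k\|/\|g_k\|\le2/c^2$. In Family II all points still have norm $O(\sqrt N)$, by the bound on $\sum_k\|g_k\|$. We may assume $n\ge3$.

**The function.** Define

$$\ell_i(y)=f_i+g_i^T(y-x_i)+\frac{\|g_i\|^2}{2L_0},\qquad \hat f(x)=\min_y\Big\{\max_i\ell_i(y)+\frac{L_0}2\|x-y\|^2\Big\}.$$

As the Moreau envelope of a convex function, $\hat f$ is convex with an $L_0$-Lipschitz gradient. By (20), $\ell_i$ is the only maximal affine function near $x_i-g_i/L_0$. For $x$ near $x_i$, the minimum is therefore attained at $y=x-g_i/L_0$, and

$$\hat f(x)=f_i+g_i^T(x-x_i).$$

For Family II, add $\frac12\mathrm{dist}(x,\mathcal B)^2$ to $\hat f$, where $\mathcal B$ is a ball of radius $O(\sqrt N)$ containing all $x_i$ in its interior.

Let $f$ be the convolution of the resulting function with a smooth symmetric probability density of sufficiently small support. Then $f$ is convex and $C^\infty$, its gradient is $(L_0+1)$-Lipschitz, and $f(x_i)=f_i$, $\nabla f(x_i)=g_i$ for all $i$. In particular, $x_*$ is a minimizer and $f^*=0$. For Family II, Jensen's inequality gives $f\ge\frac12\mathrm{dist}(\cdot,\mathcal B)^2$. Since $f_0\le C$, the level set has diameter $\bar R\le C\sqrt N$.

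**The run.** Extend $\bar B$ to $R^n$ by a block $\lambda_{\min}(\bar B)I$, and extend $\bar g,\bar q,\bar d$ by zeros. Because the angles agree, for each $k<N$ there is an orthogonal matrix $\mathcal O_k$ taking $\bar g$ to $g_k/\|g_k\|$ and $\bar d$ to $d_k/\|d_k\|$. Set

$$B_k=\frac{\|g_k\|}{\|d_k\|}\,\mathcal O_k\bar B\mathcal O_k^T,\qquad q_k=\mathcal O_k\bar q.$$

These choices satisfy (5) and (H2), with $M_0$ and $M$ independent of $N$. By rotation and scaling, the first trial step at $x_k$ is $d_k$, and $\mathrm{Pred}_k(d_k)=\beta P_k$.

By (3), $D_0-f_1=f_0-f_1$, and for $k\ge1$,

$$D_k-f_{k+1}=\eta(D_{k-1}-f_k)+f_k-f_{k+1}.$$

The second inequality in (21) now gives $D_k-f_{k+1}\ge\mu\beta P_k$ by induction. Every first trial step is accepted, so Algorithm 1 generates $x_0,\dots,x_N$. Afterwards take $B_k=MI$ and $q_k=-g_k$.

For Family I we have $R\le C$, and the three lower bounds of Lemma 5 reverse those of part (b). For Family II we have $f_0-f^*\le C$, $\bar R\le C\sqrt N$ and $\|g_N\|\ge N^{-\theta/2}/C$, which reverse (a) and (c). ∎

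**Remark 2:** By the Kantorovich inequality, $q_k=-B_k^{-1}g_k$ satisfies (5) with $\tau=c_\kappa$. By Lemma 1, the examples can then be built with this direction, so the formula for $\theta$ in the introduction is exact for it. The direction $q_k=-g_k$ is the case $\tau=1$, for which (10) gives $\chi\le1/2$ for every $\kappa$.

## CONCLUDING REMARKS

Under (H1) and (H2), Theorems 6 and 7 replace the conclusion $\|g_k\|\to0$ of [7] by matching upper and lower bounds. The acceptance threshold, the non-monotone weight and the conditioning of the models all enter the exponent of convergence. For scalar matrices ($\kappa=1$), we have $\theta=1$ for all $\mu$ and $\eta$, and the orders are those of gradient descent. For every $\kappa>1$ they are strictly slower in the worst case.

The rates require more than [7] assumes, namely convexity, a globally Lipschitz gradient and a uniform lower bound on the matrices. Remark 1 shows that convexity cannot simply be dropped. The upper bounds cover BFGS matrices whenever these satisfy (H2), but the matrices in Theorem 7 are not claimed to come from an update formula. The dimension of the examples grows like $\log^2N$, and we have not determined the exact rates in a fixed dimension.
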